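# THE CRITICAL EXPONENT √2 − 1 FOR SCHU'S ITERATION WITH STEP 1/2 IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be an asymptotically nonexpansive self-mapping of a closed convex subset of a real Hilbert space, with constants $k_n$ and with a fixed point. The classical convergence theorem for $x_{n+1}=\frac12(x_n+T^nx_n)$ assumes $\sum(k_n-1)<\infty$. We prove weak convergence whenever $k_n-1=O(n^{-p})$ with $p>\sqrt2-1$. For every $0<p<\sqrt2-1$ we construct a mapping of the whole space $\ell^2$, with $k_n=1+n^{-p}$ and a unique fixed point, for which the iteration is unbounded. For $p>\sqrt2-1$ we also obtain an algorithm that converges strongly to the minimum-norm common solution, when one exists, of a fixed point problem, a variational inequality and a generalized mixed equilibrium problem with inverse strongly monotone operators.

## INTRODUCTION

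Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection. Following Goebel and Kirk (1972), a mapping $T:K\to K$ is *asymptotically nonexpansive* if
$$\|T^nx-T^ny\|\le k_n\|x-y\|\qquad(x,y\in K),\qquad 1\le k_n\to1 .$$
Its fixed point set $F(T)$ is closed and convex. A mapping $A:K\to H$ is *$\mu$-inverse strongly monotone*, where $\mu>0$, if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$. We write $VI(K,A)$ for the set of $x\in K$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in K$.

Let $\varphi:K\to\mathbb R$ be convex and lower semicontinuous, let $\psi:K\to H$, and let $\Theta:K\times K\to\mathbb R$ satisfy:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

The solution set $GMEP$ of the generalized mixed equilibrium problem consists of the $x\in K$ with
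$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle\psi x,y-x\rangle\ge0\qquad(y\in K).$$

The basic method for approximating a point of $F(T)$ is the iteration $x_{n+1}=(1-\beta_n)x_n+\beta_nT^nx_n$ of Schu (1991a, 1991b). It converges weakly if $F(T)\ne\emptyset$, the steps $\beta_n$ stay away from $0$ and $1$, and
$$\sum(k_n-1)<\infty. \tag{1.1}$$
The extensions by Tan and Xu (1994) and Osilike and Aniagbosor (2000) retain (1.1), as do the quantitative results of Kohlenbach and Leuştean (2010). It has been avoided by assuming compactness (Fukhar-ud-din and Takahashi, 2005), or by using the numbers $k_n$ in a different algorithm (Kim and Xu, 2006; Sipoş, 2020).

Ezeora and Bazuaye (2019) combined Schu's step with steps for the other two problems. With $T_r$ as in Lemma 2.4 below, their scheme is
$$y_n=P_K[(1-\alpha_n)x_n],\quad u_n=T_{r_n}(y_n-r_n\psi y_n),\quad x_{n+1}=(1-\beta_n)x_n+\beta_nT^nP_K(u_n-s_nAu_n).$$
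Their Theorem 3.1 asserts strong convergence to a point of $F(T)\cap VI(K,A)\cap GMEP$. Its only restriction on the constants $k_n$ is condition (v), which is equivalent to (1.1). Their prototype steps $\beta_n$ tend to $1/2$.

Condition (1.1) arises from multiplying the worst possible expansions of the individual steps. That argument ignores the fact that all the steps use powers of one mapping. This raises the question of how slowly $k_n$ may really tend to $1$.

In this paper we determine the critical power for the iteration
$$x_{n+1}=\tfrac12(x_n+T^nx_n). \tag{1.2}$$
For $k_n-1=O(n^{-p})$, condition (1.1) corresponds to $p>1$. Theorems 3.1 and 3.2 show that the true threshold is $p=\sqrt2-1$. Equivalently, (1.1) can be replaced by $\sum(k_n-1)^r<\infty$ when $r<1+\sqrt2$, but not when $r>1+\sqrt2$. We know of no published weakening of (1.1) for this iteration without further assumptions on $T$. Theorem 4.1 applies the result to the three problems above.

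The proof compares long stretches of (1.2) with true orbits of $T$. Comparisons of this kind go back to Chernoff (1968) and Miyadera and Oharu (1970). Our use of the changing exponent to control oscillations is analogous to hypocoercivity (Villani, 2009). The counterexample uses a lacunary map of the kind found in Assouad (1983).

## Preliminaries

**Lemma 2.1.** *For sequences $x_n,y_n$ in $H$, put $v_n=x_{n+1}-x_n$, $\hat x_n=x_n+2v_n$ and $J_n=2\langle v_n,x_{n+1}-y_n\rangle$. Then*
$$\|x_{n+2}-y_n\|^2+\|y_{n+1}-y_n-v_{n+1}\|^2=\|\hat x_n-y_n\|^2+\|y_{n+1}-y_n\|^2-\|v_n\|^2+J_{n+1}-J_n .$$

*Proof.* With $a=x_{n+1}-y_n$ and $b=y_{n+1}-y_n$, both sides equal $\|a\|^2+\|b\|^2+2\langle v_{n+1},a-b+v_{n+1}\rangle$. ∎

For $f:\mathbb Z\to H$, write $\tau f(b)=f(b+1)$, $D_m=\tau^m-1$ and $P_m=\frac1m\sum_{0\le j<m}\tau^j$. An integer is *dyadic* if it is a power of $2$.

**Lemma 2.2.** *For $f,g:\mathbb Z\to H$, the difference*
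$$\frac1n\sum_{b=0}^{n-1}\langle f(b),D_1g(b)\rangle-\frac1n\langle f(0),D_ng(0)\rangle$$
*is a linear combination, independent of $f$ and $g$, of terms $\langle D_mf(b),D_{m'}g(b')\rangle$ with dyadic $m,m'\le n$ and $0\le b,b'\le n$. For each pair $(m,m')$, the absolute values of the coefficients sum to at most $2/\max(m,m')$.*

*Proof.* Split $[0,n)$ into intervals of distinct dyadic lengths. Put $X=D_1g$, so that $P_mX=D_mg/m$. On each interval, apply repeatedly the identity
$$(1+\tau^m)\langle P_mf,P_mX\rangle=2\langle P_{2m}f,P_{2m}X\rangle+\tfrac12\langle P_mD_mf,D_mP_mX\rangle .$$
At level $m$ the last term occurs at most $n/2m$ times, each time contributing coefficients of total size $1/n$.

An interval of length $m'$ starting at $b$ leaves the term $\frac1n\langle P_{m'}f(b),D_{m'}g(b)\rangle$. If $P_{m'}f(b)$ is replaced by $f(0)$, these terms add up to $\frac1n\langle f(0),D_ng(0)\rangle$. Finally, $P_{m'}f(b)-f(0)$ is an average of differences $f(j)-f(0)$, each of which is a sum of terms $D_mf$ with distinct dyadic $m$. ∎

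**Lemma 2.3** (Chang, Cho and Zhou, 2001). *If $T:K\to K$ is asymptotically nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.4** (Combettes and Hirstoaga, 2005, applied to $\Theta(x,y)+\varphi(y)-\varphi(x)$). *For $r>0$ and $x\in H$ there is a unique $z=T_rx\in K$ with*
$$\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0\qquad(y\in K).$$
*The mapping $T_r$ is firmly nonexpansive.*

**Lemma 2.5** (Saejung and Yotkaew, 2012). *Let $\xi_j\ge0$, $\alpha_j\in(0,1)$, $\sum\alpha_j=\infty$ and $\xi_{j+1}\le(1-\alpha_j)\xi_j+\alpha_jb_j$. Suppose that $\limsup b_j\le0$ along every subsequence on which $\liminf(\xi_{j+1}-\xi_j)\ge0$. Then $\xi_j\to0$.*

## MAIN RESULTS

**Theorem 3.1.** *Let $T:K\to K$ be asymptotically nonexpansive, with $F(T)\neq\emptyset$ and $k_n\le1+C_0n^{-p}$ for some $p>\sqrt2-1$. There are $C,\delta>0$, depending only on $p$ and $C_0$, with the following property. If $x_m\in K$ and (1.2) holds for $n\ge m$, then*
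$$\|x_n-q\|\le(1+Cm^{-\delta})\|x_m-q\|\qquad(n\ge m,\ q\in F(T)). \tag{3.1}$$
*Moreover, $x_n-Tx_n\to0$, and $x_n$ converges weakly to a fixed point of $T$.*

**Proof.** We may assume $q=0$ and $p\le1/2$. Put $p_*=\sqrt2-1$, and fix $\delta>0$ sufficiently small in terms of $p$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and the letter $C$, depend only on $p$ and $C_0$. We use freely that all powers of $T$ have a common Lipschitz constant.

Let $N$ be large, let $L=\log N$, and let $Q\in[N^\delta,4N^\delta)$ be a power of $4$. Write $v_n=x_{n+1}-x_n$ and $\hat x_n=T^nx_n=x_n+2v_n$.

*Weighted norms.* Consider a trajectory on an interval $I\subset[N,2N]$ of length $|I|>4WL^2$, where $W\ge N^{0.4}$. Put $R=\max_I\|x_n\|$. Remove a piece of length $WL^2$ from each end of $I$ to obtain $I'$, and set $\omega_n=e^{-\operatorname{dist}(n,I')/W}$.

An *array* is a function $f(n,b)$ on $\mathbb Z^2$. The shift $\sigma$ increases $n$ by one, while $\tau$, $D_m$ and $P_m$ act on $b$. For scalar arrays put
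$$[f]=\sum_{n,b}\omega_n\pi(n,b)f(n,b).$$
For vector arrays put $\langle f,g\rangle_*=[\langle f,g\rangle]$, with norm $\|\cdot\|_*$. We use two probability weights in $b$:

(a) $\pi(n,b)$ is proportional to $e^{-|b-N/2|/W'}$, with $W'=N^{0.9}$;

(b) $\pi(n,b)=\frac1n\sum_{0\le j<n}\pi_0(b-j)$, where $\pi_0(b)$ is proportional to $e^{-|b-b_0|/W'}$, with $W'=N$.

For $|i|\lesssim W$ and $|j|\lesssim W'$,
$$\big|[\sigma^i\tau^jf-f]\big|\lesssim\Big(\frac{|i|}W+\frac{|j|}{W'}\Big)[\,|f|\,]. \tag{3.2}$$
These shifts are uniformly bounded for $\|\cdot\|_*$, even when $j$ depends on $n$.

Arrays are set to zero where they are undefined. Every pointwise relation below is valid when $n\in I$ is at distance at least $WL^2/2$ from the ends of $I$ and $b$ is within $W'L^2$ of the centre of its weight. The other indices contribute $O(N^{-100}R^2)$ to each sum.

Put $d=\|v_n\|_*$. In Steps 1–5 we assume $d>N^{-10}R$. These contributions are then smaller than the displayed errors, and we omit them.

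*Notation.* Define
$$\Sigma(n,t)=tn+t(t-1),\qquad \rho_t=\|x_{n+2t}-T^{\Sigma(n,t)}x_n\|_*,\qquad \mathcal A_m=\max_{j\le m}\|T^jx_n-x_n\|_* .$$
These quantities do not depend on $\pi$. Put $\kappa=\rho_1=\|v_{n+1}-v_n\|_*$. Telescoping gives $\rho_t\lesssim t\kappa$ for $t\lesssim W$, and $\mathcal A_{jm}\lesssim j\mathcal A_m$.

Let $Z(n,b)=T^bx_n$. Given an integer $B$, put $Y=P_BZ$ and $Vf=P_B\|f\|^2-\|P_Bf\|^2$, and let $\mathbb E$ denote the average over $0\le m<B$. Then
$$\mathbb E\|\tau^mZ-z\|^2=VZ+\|Y-z\|^2,\qquad G:=[VZ]\lesssim\mathcal A_B^2,\qquad\|D_1Y\|_*\lesssim\mathcal A_B/B. \tag{3.3}$$

Let $y$ be an array and $\nabla=\sigma\tau^j-1$. Apply Lemma 2.1 along the lines of direction $(1,j)$, and use (3.2) on the terms $J_n$. With $\lambda=1/W+|j|/W'$, this gives
$$\begin{aligned}\|x_{n+i+2}-y\|_*^2+\|\nabla y-v_{n+i+1}\|_*^2={}&\|\hat x_{n+i}-y\|_*^2+\|\nabla y\|_*^2-\|v_{n+i}\|_*^2\\&+O\big(\lambda d^2+\lambda\|\hat x_{n+i}-y\|_*^2\big).\end{aligned} \tag{3.4}$$

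**Step 1. We show that $\kappa+\mathcal A_1\lesssim\kappa_0:=N^{-0.1}d$.**

Use weight (a) and put $\eta=N^{-0.4}$. Then $k_j^2\le1+\eta$ for $j\ge N/4$.

Since $\Sigma(n+k,i)=\Sigma(n,i)+ki$, consecutive members of the list
$$T^{ki}x_{n+2i},\quad T^{\Sigma(n+k,i)}x_n,\quad T^{\Sigma(n+k,i)}x_{n+k},\quad x_{n+k+2i},\quad x_{n+2i}$$
differ by $O(i\kappa+kd)$ in $\|\cdot\|_*$. Division with remainder therefore gives
$$\mathcal A_m\lesssim i\kappa+(1+m/i)d\qquad(i,\ m/i\le W). \tag{3.5}$$
In particular, $\mathcal A_1\lesssim d$.

Take $B=\lceil N^{0.3}\rceil$, and put
$$u=(\sigma-1)Z,\qquad\nabla_\pm=\sigma\tau^{\pm1}-1,\qquad\Gamma=d^2-\|u\|_*^2+[Vu],\qquad\mathcal E=\eta(\mathcal A_B^2+d^2)+d\mathcal A_B/B.$$
Since $\nabla_+Y=P_Bu+\sigma D_1Y$, we have $\|\nabla_+Y\|_*^2=d^2-\Gamma+O(\mathcal E)$.

Let $y_m=T^{n-b-m}Y$. Up to errors $O(\mathcal E)$,
$$\|\nabla_+y_m\|_*^2\le d^2-\Gamma,\qquad\mathbb E\|x_{n+2}-y_m\|_*^2\ge G,\qquad\mathbb E\|\hat x_{n+l}-y_m\|_*^2\le G+|l|(d^2-\Gamma)$$
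for $l=0,\pm1$. The first inequality holds because $n-b-m$ is constant in the direction $(1,1)$. For the second, apply $T^{b+m}$ and use (3.3). The third follows from (3.3) and $\hat x_{n+l}=T^{n-b-m}Z(n+l,b+m+l)$.

Now (3.4) with $i=0$ gives $\Gamma+\mathbb E\|\nabla_+y_m-v_{n+1}\|_*^2\le C\mathcal E$. Since $\|u\|_*^2\le(1+\eta)d^2$, it follows that
$$[Vu]+\big|d^2-\|u\|_*^2\big|+\mathbb E\|\nabla_+y_m-v_{n+1}\|_*^2\lesssim\mathcal E .$$
The point $x_{n+2}$ is the midpoint of $x_{n+1}$ and $\hat x_{n+1}$. Hence $\mathbb E\|x_{n+1}-y_m\|_*^2\ge G+d^2-C\mathcal E$, and (3.4) with $i=-1$ gives $\mathbb E\|\nabla_+y_m-v_n\|_*^2\lesssim\mathcal E$. Thus $\kappa^2\lesssim\mathcal E$.

Take $i=\lfloor N^{0.2}/C_1\rfloor$ in (3.5), with $C_1$ a large constant. Then
$$\kappa^2\lesssim C_1^{-2}\kappa^2+\kappa\kappa_0+C_1^2\kappa_0^2.$$
So $\kappa\lesssim\kappa_0$, and consequently $\mathcal E\lesssim\kappa_0^2$.

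Next put $\xi=\|D_1Z\|_*\lesssim d$. Let $X$ be $\sigma D_1Z$ or $\sigma\tau^{-1}D_1Z$. Split $P_B\langle u,X\rangle$ into the product of the means and the covariance. This gives $|\langle u,X\rangle_*|\lesssim\kappa_0^2+\kappa_0\xi$, whence
$$\|\nabla_\pm Z\|_*^2=d^2+\xi^2+O(\kappa_0^2+\kappa_0\xi). \tag{3.6}$$
The vector $\frac12(\hat x_{n+2}-\hat x_n)=-\frac12v_n+\frac12v_{n+1}+v_{n+2}$ is an affine combination of increments, so its squared $*$-norm is $d^2+O(\kappa_0^2)$. Applying $T^{n-b}$, we deduce $\|(\sigma^2\tau^2-1)Z\|_*^2\ge4d^2-C\kappa_0^2$. The parallelogram law and (3.6) now give $\|\nabla_+^2Z\|_*\lesssim\xi+\kappa_0$. The same bound holds for $\nabla_-^2Z$, which differs from $\nabla_+^2Z$ by a bounded combination of shifts of $D_1Z$.

Write $T^{b+n-2}x_{n-2}=Z+w$, so that $\|w\|_*\lesssim\kappa$. The exponent is constant in the direction $(1,-1)$. Summation by parts therefore gives
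$$(1+C\eta)d^2\ge\|\nabla_-Z\|_*^2+2\langle\nabla_-Z,\nabla_-w\rangle_*\ge d^2+\xi^2-C(\kappa_0^2+\kappa_0\xi).$$
Hence $\xi\lesssim\kappa_0$. Since $x_{n+2}$ is within $\kappa$ of $T^{n-b}Z$ in $\|\cdot\|_*$, we obtain $\mathcal A_1\lesssim\kappa+\xi\lesssim\kappa_0$.

**Step 2. We compare the trajectory with true orbits.**

Put $\nu=\frac12-p_*=0.0857\ldots$, and let $t_*$ be the least power of $4$ with $t_*\ge W^{1/2}N^{-\nu}$. Then $N^{0.11}\le t_*\lesssim N^{p_*}$. For $t=t_*/Q^j\ge Q$, with $j\ge0$, define
$$\gamma=t^{-2}N^{-2\nu}(t/t_*)^{1/50},\qquad\alpha=\alpha(t)=Q^{11}t\sqrt\gamma\,d,\qquad B=Q^7t^{3/2}.$$
We prove by induction on these values of $t$ that
$$\rho_{t/Q}+\mathcal A_B\le\alpha(t). \tag{3.7}$$
For $t<Q^{1203}$ this follows from Step 1, because $\alpha\gtrsim N^{-0.09}d$ and $\delta$ is small.

Suppose that $t\ge Q^{1202}$ and that (3.7) holds up to $t$. Put $\vartheta=Q^{-12}$ and $t_0=t/Q^{1201}$. Then $\rho_{t_0}\le\alpha(Qt_0)=\vartheta\alpha$. Use weight (b) with $b_0=t_0N/2$. Choose $\epsilon\asymp(t_0N)^{-p}$ such that $k_j^2\le1+\epsilon$ for $j\ge t_0N/4$.

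For small $\delta$ we have $\alpha\le d$ and
$$\frac\epsilon t\le Q^{-3}\gamma,\qquad\frac1W\lesssim\gamma,\qquad N^{-2/3}\le\gamma t\le N^{-0.17},\qquad\epsilon+t\Big(N^{-p}+\frac1W+\frac tN\Big)\le\vartheta. \tag{3.8}$$
The hypothesis $p>p_*$ enters here. The last inequality uses $t\lesssim N^{p_*}$. The first uses $p_*^2=2\nu$, which gives
$$t^{1-p}N^{-p}\lesssim N^{-2\nu-(1+p_*)(p-p_*)}(t/t_*)^{1-p}.$$

Now let $u=(\sigma-1)Y$, so that $\|u\|^2\le(1+\epsilon)\|v_n\|^2$ pointwise. For dyadic $m\le2N$, let $a_m$ and $h_m$ be the maxima of $\|D_{m'}Y\|_*$ and $\|D_{m'}u\|_*$, respectively, over dyadic $m'\le m$. Put
$$\Delta=d+N^{2/3}\alpha/B,\qquad\ell=L^2\max_m\frac{h_ma_m}m+\frac{d\Delta}N,$$
$$r_0=Q^{-6}\alpha/t=Q^5\sqrt\gamma\,d,\qquad r=\max(r_0,\sqrt\ell),\qquad c=tr^2 .$$
By (3.3) and (3.7),
$$a_m/m\lesssim\alpha/B=r_0/(Q\sqrt t). \tag{3.9}$$

For $|i|\lesssim\min(W,N^{2/3})$ we have $\|T^nx_{n+i}-x_{n+i}\|_*\lesssim d+\mathcal A_{|i|}\lesssim\Delta$. Hence
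$$\|D_nf\|_*\lesssim\Delta\quad\text{for }f(n,b)=T^{b+j(n)}x_{n+i},\text{ and for averages of such arrays.} \tag{3.10}$$
Let $f$ be a convex combination of $0$ and shifts of $u$. Let $g$ be a convex combination of $0$ and shifts of $Y$. Here the shifts are $\sigma^i\tau^j$ with $i$ as in (3.10) and $|j|\lesssim N$. Apply Lemma 2.2 to the averages over $[b,b+n)$ that define weight (b). The Cauchy–Schwarz inequality and (3.10) give
$$|\langle f,D_1g\rangle_*|\lesssim\ell\le r^2. \tag{3.11}$$

Put $S=T^{\Sigma(n,t)}$ and $Y^+=\sigma^{2t}Y$. Let $z$ be a convex combination of $0$ and shifts $\sigma^i\tau^jY$ with $|i|\le t$ and $|j|\le2N$. We claim that, for $\Gamma\ge0$,
$$\|(\sigma-1)z\|_*^2\le d^2-\Gamma+O(c)\ \Longrightarrow\ \|Y^+-Sz\|_*^2+\tfrac t2\Gamma\le(1+C\vartheta)\|Y-z\|_*^2+Ctc. \tag{3.12}$$

For $t_0\le j\le t$, put
$$y_{j,m}=T^{\Sigma(n,j)-b-m}z,\qquad e_j^2=\mathbb E\|x_{n+2j}-y_{j,m}\|_*^2.$$
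These exponents are at least $t_0N/4$. By (3.3),
$$e_{t_0}\le\rho_{t_0}+\sqrt{1+\epsilon}\,\big(G+\|Y-z\|_*^2\big)^{1/2}.$$

The exponent of $y_{j,m}$ is constant in the direction $(1,j)$. Also $\sigma\tau^j-1=(\sigma-1)+\sigma D_j$. By (3.8), (3.9) and (3.11),
$$\|(\sigma\tau^j-1)y_{j,m}\|_*^2\le(1+\epsilon)\big(\|(\sigma-1)z\|_*^2+Ct\ell+Ct^2\alpha^2/B^2\big)\le d^2-\Gamma+Cc .$$
Furthermore, $y_{j+1,m}=T^{n+2j}y_{j,m}$, and $\|v_{n+2j}\|_*^2\ge d^2-Cc$. Thus (3.4), with $i=2j$ and $y=y_{j+1,m}$, yields
$$e_{j+1}^2\le(1+C\vartheta/t)e_j^2-\Gamma+Cc .$$
At $j=t$, applying $T^{b+m}$ and using (3.3) gives
$$(1-Ct/W)G+\|Y^+-Sz\|_*^2\le(1+\epsilon)e_t^2 .$$
Combine these inequalities. The two occurrences of $G$ cancel up to $O(\vartheta G)$. Since $\vartheta G+\rho_{t_0}^2/\vartheta\lesssim\vartheta\alpha^2\le tc$, this proves (3.12).

The same proof gives (3.12) with $Y$ replaced by $\tau^mY$, for $0\le m\le2N$. Taking $z=Y$ and $\Gamma=0$, we also obtain
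$$\|Y^+-SY\|_*\lesssim tr,\qquad\rho_t\lesssim e_t+\alpha\lesssim\alpha+tr. \tag{3.13}$$

**Step 3. We bound the oscillation in $b$.**

Choose a dyadic $M$ with $M^{1/3}\asymp Q^{-4}\gamma^{-1/2}$. By (3.8), $M\ge Q^2B$ and $M^{2/3}\lesssim W$. We show that
$$a_m\lesssim\alpha+m^{2/3}r\qquad(m\le\min(M,2N)). \tag{3.14}$$

For dyadic $k\lesssim W$, put $E_k=k^{-2}\|(\sigma^k-1)Y\|_*^2$ and $F_k=\|(\sigma^k-1)^2Y\|_*$. Then $E_1\le d^2+c$, and the parallelogram law gives
$$E_{2k}=E_k-F_k^2/(4k^2)+O(kr^2).$$
Let $\bar k^2=t/C_2$, where $C_2$ is a large constant power of $4$, and take
$$z=\prod_{k\le\bar k,\ k\text{ dyadic}}\tfrac14(2+\sigma^k+\sigma^{-k})\,Y .$$
The array $(\sigma-1)z$ is an average of $\sigma$-shifts of $(\sigma^{2\bar k}-1)Y/(2\bar k)$. Hence (3.12) applies with
$$\Gamma=d^2-E_{2\bar k}+Cc\ge\sum_{k\le\bar k}F_k^2/(4k^2).$$
Moreover, $\|Y-z\|_*^2\lesssim(\sum_{k\le\bar k}F_k)^2\lesssim\bar k^2\Gamma$. For large $C_2$, (3.12) therefore gives $\Gamma\lesssim c$, and so $F_{\bar k}\lesssim tr$. Since $F_k\lesssim(k/\bar k)^2F_{\bar k}$ for $k\ge\bar k$, we obtain
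$$F_k\lesssim k^2r,\qquad E_k\ge d^2-Ck^2r^2\qquad(k\ge\sqrt t). \tag{3.15}$$

Inequality (3.14) is clear for $m\le B$. For dyadic $m>B$, choose a dyadic $k$ with $k^3\le m<8k^3$, and put $\hat t=m/k$. Then $k\ge\sqrt t$, $\hat t\asymp k^2$, and $\hat t$ is a multiple of $t$. Define
$$\tilde Z(n,b)=T^{b+\Sigma(n-2\hat t,\hat t)}x_{n-2\hat t},\qquad w=\tilde Z-Y .$$
Telescoping the first estimate in (3.13) gives $\|w\|_*\lesssim\alpha+\hat tr$.

The exponent of $\tilde Z$ is invariant under $\varsigma=\sigma^k\tau^{-m}$. Hence $\|(\varsigma-1)\tilde Z\|_*^2\le k^2d^2+C\hat t^2r^2$. Write $(\varsigma-1)\tilde Z=U+\Xi$, where
$$U=(\sigma^k-1)Y,\qquad\Xi=\sigma^kD_{-m}Y+(\varsigma-1)w .$$
By (3.15),
$$\|\Xi\|_*^2\lesssim\hat t^2r^2+|\langle U,\Xi\rangle_*| .$$
By (3.11), $|\langle U,\sigma^kD_{-m}Y\rangle_*|\lesssim kmr^2\lesssim\hat t^2r^2$.

For the other term, put $f=\langle U,w\rangle$. Then
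$$\langle U,(\varsigma-1)w\rangle_*=[(\varsigma-1)f]-\langle(\varsigma-1)U,\varsigma w\rangle_* ,$$
and $\|(\varsigma-1)U\|_*\lesssim\|D_mY\|_*+\hat tr$. The definition of weight (b) gives $|[D_{-m}f]|\lesssim(m/N)[\,|D_nf|\,]$. So (3.2) and (3.10) yield
$$|[(\varsigma-1)f]|\lesssim\frac{k^2d}W\|w\|_*+\frac mN\big(kd\Delta+\Delta\|w\|_*\big)\lesssim\hat tr\|w\|_*+\hat t^2r^2 .$$
Here we used $d/W\lesssim r$, $d\Delta/N\le r^2$ and $k\Delta/N\lesssim r$; the last holds because $k\lesssim N^{1/3}$. Consequently,
$$\|D_mY\|_*^2\lesssim\|\Xi\|_*^2+\|w\|_*^2\lesssim(\alpha+\hat tr)^2+(\alpha+\hat tr)\|D_mY\|_* .$$
This proves (3.14).

**Step 4. We show that $r=r_0$ and complete the induction.**

For dyadic $m\le2N$ and $0<s<1/2$, put
$$z=(1-s)Y+s\tau^mY,\qquad z'=sY+(1-s)\tau^mY,\qquad a=\|D_mY\|_*,\qquad h=\|D_mu\|_* .$$
Both $z$ and $z'$ satisfy the hypothesis of (3.12) with $\Gamma=s(1-s)h^2$. By the Cauchy–Schwarz inequality,
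$$(1-Ct/W)a^2\le\|Y^+-\tau^mY^+\|_*^2\le\frac{\|Y^+-Sz\|_*^2+\|\tau^mY^+-Sz'\|_*^2}s+(1+\epsilon)(1-2s)a^2 .$$
Insert (3.12) for $Y$ and for $\tau^mY$. The result is $h^2\lesssim\vartheta sa^2/t+c/s+\gamma a^2$. Optimizing $s$ gives
$$h_m\lesssim\sqrt t\,r+Q^{-3}\sqrt{ra_m}+\sqrt\gamma\,a_m .$$

For $m\le M$, (3.9) and (3.14) imply $a_m\lesssim Q^{4/3}m^{2/3}r$. Hence
$$h_ma_m/m\lesssim\big(Q^{-1}+\sqrt\gamma\,Q^{8/3}M^{1/3}\big)r^2\lesssim r^2/Q .$$
For $m>M$, subadditivity and (3.14) give
$$h_ma_m/m\lesssim d\,a_M/M\lesssim dM^{-1/3}r\lesssim r^2/Q .$$
Also $d\Delta/N\lesssim r^2/Q$, by (3.8) and (3.9). Thus $\ell\lesssim L^2r^2/Q$, which forces $r=r_0$.

Now (3.13) gives $\rho_t\lesssim\alpha$, and (3.14) gives $a_{Q^2B}\lesssim\alpha$. By binary expansion, $\|D_jZ\|_*\lesssim L\alpha$ for $j\le Q^2B$. Since $x_{n+2t}$ is within $\rho_t$ of $T^{\Sigma(n,t)-b}Z$ in $\|\cdot\|_*$, it follows that
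$$\rho_t+\mathcal A_{Q^2B}\lesssim L\alpha.$$
As $\alpha(Qt)=Q^{1/100}\alpha(t)$, this proves (3.7) for $Qt$ when $t<t_*$. All the conclusions of Steps 2–4 therefore hold at $t=t_*$.

**Step 5. We estimate the growth across $I$.**

Take $t=t_*$, so that $\gamma\asymp1/W$. Apply (3.12) with $z=(1-s)Y$ and $\Gamma=sd^2$. Since
$$\|Y^+\|^2\le s^{-1}\|Y^+-Sz\|^2+(1+\epsilon)(1-s)\|Y\|^2,$$
we obtain
$$\|Y^+\|_*^2-\|Y\|_*^2\le C(\vartheta s+\epsilon)\|Y\|_*^2-\tfrac t2d^2+Ctc/s .$$
Choose $s=4Cc/d^2\asymp Q^{10}t/W$, which is less than $1/2$. Then
$$\|Y^+\|_*^2-\|Y\|_*^2+\tfrac t4d^2\lesssim Q^{-2}\frac tW|I|R^2 .$$

Let $\phi=\|Y\|^2-\|x_n\|^2$. Pointwise, $\phi\le\epsilon R^2$ and $\|Sx_n\|\le\sqrt{1+\epsilon}\,\|Z\|$. Also $\|Y-Z\|_*+\|Sx_n-x_n\|_*\lesssim td$. Hence
$$[\,|\phi|\,]\lesssim\epsilon|I|R^2+|I|^{1/2}Rtd.$$
By (3.2), Young's inequality and $t^2/W\lesssim N^{-2\nu}$,
$$|[\sigma^{2t}\phi-\phi]|\le\tfrac t4d^2+CQ^{-2}\frac tW|I|R^2 .$$
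Therefore
$$\frac1{2t}\sum_n\omega_n\big(\|x_{n+2t}\|^2-\|x_n\|^2\big)\lesssim Q^{-2}|I|R^2/W .$$
After summation by parts, the left side is an average of $\|x_n\|^2$ near the right end of $I$ minus an average near the left end. So there are $n^+,n^-\in I$, within $2WL^2$ of the right and left ends respectively, with
$$\|x_{n^+}\|^2\le\|x_{n^-}\|^2+CQ^{-2}|I|R^2/W. \tag{3.16}$$
This also holds in the excluded case $d\le N^{-10}R$, because $\|x_n\|$ then varies by at most $N^{-9}R$ on $I'$.

**Step 6. We prove (3.1) and convergence.**

Let $g(\Lambda)\ge0$ be the least number such that $\|x_{n'}\|^2\le(1+g(\Lambda))\|x_n\|^2$ for all trajectories and all $N\le n\le n'\le\min(n+\Lambda,2N)$. The one-step estimate gives $g(\Lambda)\le(1+CN^{-p})^\Lambda-1$.

Suppose that $g_0=g(4WL^2)\le1$. Applying (3.16) to the intervals with $4WL^2<|I|\le QW$ gives
$$1+g(QW)\le(1+g_0)\big(1+g_0+CQ^{-1}(1+g(QW))\big).$$
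Hence $g(QW)\lesssim g_0+1/Q$.

For $W=N^{0.4}$, the one-step estimate gives $g_0\le1/Q$. Multiply $W$ repeatedly by $\sqrt Q$. After $O(1/\delta)$ repetitions we obtain $g(N)\lesssim N^{-\delta}$. Multiplying these bounds over the intervals $[2^jm,2^{j+1}m]$ proves (3.1); the bounded range of small $N$ only affects $C$.

By (3.1), $\lim\|x_n-q\|$ exists for every $q\in F(T)$. Moreover,
$$\|v_n\|^2\le\tfrac12(1+k_n^2)\|x_n-q\|^2-\|x_{n+1}-q\|^2,\qquad\|x_n-Tx_n\|\lesssim\|v_n\|+\|v_{n+1}\|. \tag{3.17}$$
The second inequality follows by comparing both $x_n$ and $Tx_n$ with $T^{n+1}x_n$. Thus $x_n-Tx_n\to0$.

By Lemma 2.3, all weak cluster points lie in $F(T)$. If $q$ and $q'$ are two of them, then $\langle x_n,q-q'\rangle$ converges, so $q=q'$. This completes the proof. ∎

**Theorem 3.2.** *For every $0<p<\sqrt2-1$ there are an asymptotically nonexpansive mapping $T:\ell^2\to\ell^2$, with $k_n=1+n^{-p}$ and $F(T)=\{0\}$, and a point $x_1$ for which the sequence (1.2) is unbounded.*

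**Proof.** Fix $G\ge2$. We first construct a finite-dimensional mapping with these Lipschitz bounds, and a trajectory with $\|x_1\|\le2$ that leaves the ball of radius $G$. In this proof $N$ is large, and constants may depend on $G$.

Since $p+2p/(1+p)<1$, we can choose $p'>p$ and $p''>2p/(1+p)$ with $p'+p''<1$. Put
$$\eta=N^{-p'},\quad c=N^{-p''},\quad J=\lceil2\log_2N\rceil,\quad\gamma=\frac\eta{24N},\quad h=\frac1J\sqrt{\frac c{\eta N}},\quad\lambda=1-N^{-2}.$$
Then $h\to0$ and $\gamma hN^2\to\infty$.

**Step 1. Construction.** Define $f:\mathbb C\to\mathbb C^{2J}$ by
$$f(z)=\sqrt{c/J}\,\Big(2^{-j}(e^{i2^j\operatorname{Re}z}-1),\ 2^{-j}(e^{i2^j\operatorname{Im}z}-1)\Big)_{0\le j<J}.$$
This map is $\sqrt c$-Lipschitz. For $2N^{-2}\le|v|\le1$,
$$\big\|\tfrac12f(z+v)+\tfrac12f(z-v)-f(z)\big\|\ge\sqrt{c/J}\,|v|/20. \tag{3.18}$$
To see this, take a real coordinate $v'$ of $v$ with $|v'|\ge|v|/2$, and an index $j$ with $1/2\le2^j|v'|\le1$.

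For $(z,w,\zeta)\in\mathbb C\times\mathbb C\times\mathbb C^{2J}$, put
$$g(z,w,\zeta)=\min\big\{\sqrt\eta\,\|\zeta-f(z)\|,\ \eta(\operatorname{Re}w-1-h)^+,\ \sqrt{\eta c}\,(G+1-|w|)^+\big\},$$
$$\Psi(z,w,\zeta)=(z,w+g(z,w,\zeta)),\qquad\Phi(z,w)=(z,w,f(z)),$$
$$U(z,w)=\lambda\Big(e^{iN^{-3/2}}z,\ e^{20iG/N^2}\big(w-\gamma(\operatorname{Re}w-1)^+\big)\Big).$$
Let $T=\Phi U\Psi$. Then $T0=0$. Since $\Psi\Phi$ is the identity, $T^n=\Phi U^n\Psi$.

The map $U$ is $\lambda$-Lipschitz and does not increase $|w|$. Suppose that $|w|\le G+3$, $\operatorname{Re}w\ge1+h/2$ and $n\le48N$. Induction shows that the second coordinate $w^{(n)}$ of $U^n(z,w)$ stays in $\{\operatorname{Re}w>1\}$, where $U$ is affine, and that
$$\operatorname{Re}w^{(n)}-1=(1-\gamma)^n(\operatorname{Re}w-1)+O(n/N^2),\qquad\operatorname{Im}w^{(n)}\ge\operatorname{Im}w+10Gn/N^2. \tag{3.19}$$

**Step 2. The Lipschitz bounds.** Consider two points at distance $\varrho$, whose coordinates $\operatorname{Re}w$ differ by $y$ and whose coordinates $\zeta$ differ by $\zeta'$. Their values of $\operatorname{Re}w+g$ differ by at most
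$$(1+\eta)|y|+\sqrt\eta\,\|\zeta'\|+\sqrt{\eta c}\,\varrho\le(1+2\eta)\big(y^2+\|\zeta'\|^2+c\varrho^2\big)^{1/2}. \tag{3.20}$$
Hence $\operatorname{Lip}(T^n)\le(1+2\eta)(1+c)$ for every $n$. For $n\le48N$ this is at most $1+n^{-p}$.

Consider the open set where $\operatorname{Re}w>1+h/2$ and $|w|<G+2$. On its image under $\Psi$, the map $U^{48N}$ is affine. Its linear part in $w$ is $\operatorname{diag}((1-\gamma)^{48N},1)+O(1/N)$, and $(1-\gamma)^{48N}\le(1+2\eta)^{-1}$. By (3.20), $U^{48N}\Psi$ is $(1+O(c))$-Lipschitz on this set. Every other point has a neighbourhood on which $g=0$. Local Lipschitz bounds on the whole space are global, so
$$\operatorname{Lip}(T^n)\le(1+Cc)\lambda^{n-48N}\qquad(n\ge48N).$$
The right side is less than $1$ for $n>C'cN^2$. For smaller $n$ it is at most $1+n^{-p}$, because $p(2-p'')<p''$. In particular, $0$ is the only fixed point.

**Step 3. Escape.** Start from $x_1=(1,1+3h,0)$, and write $x_n=(z_n,w_n,\zeta_n)$. Then $z_{n+1}=\frac12(1+\lambda^ne^{inN^{-3/2}})z_n$. For $n\le N$ this gives
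$$|z_n|\ge1/3,\qquad nN^{-3/2}/7\le|z_{n+1}-z_n|\le1 .$$
Put $e_n=\zeta_n-f(z_n)$. The vector $e_{n+1}-e_n/2$ is the vector in (3.18) with $z=z_{n+1}$ and $v=z_{n+1}-z_n$. Therefore, for large $N$,
$$\sqrt\eta\,\max(\|e_n\|,\|e_{n+1}\|)\ge\eta hn/N=24n\gamma h. \tag{3.21}$$

Suppose that $|w_n|\le G$ for all $n\le N$. Put $y_n=\operatorname{Re}w_n-1$ and $g_n=g(x_n)$. If $y_n\ge h$, then (3.19) gives
$$y_{n+1}\ge(1-n\gamma/2)y_n+g_n/3-o(n\gamma h).$$
Thus $y_n\ge3h$ implies $y_{n+1}\ge3h-2n\gamma h+g_n/3\ge2h$, and then
$$y_{n+2}\ge3h-6n\gamma h+\tfrac14\max(g_n,g_{n+1}).$$
At both $x_n$ and $x_{n+1}$, the last two entries in the definition of $g$ are at least $\eta h$. Hence (3.21) gives $y_{n+2}\ge3h$.

By induction, $y_n\ge2h$ for all $n\le N$. Now (3.19) yields $\operatorname{Im}w_{n+1}\ge\operatorname{Im}w_n+5Gn/N^2$. Summing gives $\operatorname{Im}w_N>G$, a contradiction.

Finally, let $T_j$ be the mapping constructed for $G=4^j$. Take the Hilbert direct sum of the mappings $x\mapsto2^{-j}T_j(2^jx)$, and scale the $j$th starting point by $2^{-j}$. The Lipschitz bounds persist, the only fixed point is $0$, and the $j$th component of the trajectory reaches norm greater than $2^j$. ∎

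**Corollary 3.3.** *Let $T:K\to K$ be asymptotically nonexpansive, with $F(T)\ne\emptyset$ and $\sum(k_n-1)^r<\infty$ for some $0<r<1+\sqrt2$. Then (1.2) converges weakly to a fixed point. This statement is false for every $r>1+\sqrt2$.*

*Proof.* By averaging, for each $n\ge2$ some $1\le j<n$ satisfies $(k_j-1)^r+(k_{n-j}-1)^r=O(1/n)$. Hence $\operatorname{Lip}(T^n)\le k_jk_{n-j}=1+O(n^{-1/r})$, and Theorem 3.1 applies. For the last assertion, use Theorem 3.2 with $1/r<p<\sqrt2-1$. ∎

## Application

Estimate (3.1) holds from any starting time and any starting point. This allows the other steps of Ezeora and Bazuaye (2019) to be inserted at sparse times.

**Theorem 4.1.** *Let $T$ be as in Theorem 3.1, let $\Theta$ satisfy (A1)–(A4), and let $\varphi:K\to\mathbb R$ be convex and lower semicontinuous. Let $A$ and $\psi$ be $\mu_1$- and $\mu_2$-inverse strongly monotone. Suppose that*
$$\Omega=F(T)\cap VI(K,A)\cap GMEP\neq\emptyset.$$
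*Fix $0<s<2\mu_1$ and $0<r<2\mu_2$, and put $\mathcal G=P_K(I-sA)\,T_r(I-r\psi)$. From $x_2\in K$, define*
$$y_n=\begin{cases}\mathcal GP_K[(1-1/j)x_n],&n=2^j,\\x_n,&n\text{ not a power of }2,\end{cases}\qquad x_{n+1}=\tfrac12(y_n+T^ny_n).$$
*Then $x_n$ converges strongly to the element of $\Omega$ of minimum norm.*

*Proof.* The mappings $P_K(I-sA)$ and $T_r(I-r\psi)$ are averaged, with fixed point sets $VI(K,A)$ and $GMEP$. Since these sets meet, $\mathcal G$ is averaged and $F(\mathcal G)=VI(K,A)\cap GMEP$.

Put $q=P_\Omega0$, $z_j=x_{2^j}$, $w_j=P_K[(1-1/j)z_j]$ and $\xi_j=\|z_j-q\|^2$. By (3.1),
$$\|z_{j+1}-q\|\le(1+C2^{-\delta j})\big((1-1/j)\|z_j-q\|+\|q\|/j\big).$$
So $(z_j)$ is bounded. Also,
$$\|w_j-q\|^2\le(1-1/j)\xi_j+(2/j)\langle q,q-(1-1/j)z_j\rangle.$$
Apply (3.17) to the first two steps starting from $\mathcal Gw_j$, and (3.1) to the remaining steps before time $2^{j+1}$. For some $\theta>0$, we obtain
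$$\xi_{j+1}\le(1-1/j)\xi_j+b_j/j-\theta\big(\|w_j-\mathcal Gw_j\|^2+\|\mathcal Gw_j-T\mathcal Gw_j\|^2\big),$$
where $b_j=2\langle q,q-z_j\rangle+o(1)$.

Along a subsequence with $\liminf(\xi_{j+1}-\xi_j)\ge0$, both residuals tend to zero. Since $w_j-z_j\to0$, Lemma 2.3 places the weak cluster points of $z_j$ along that subsequence in $\Omega$. Hence $\limsup b_j\le0$ along it.

Lemma 2.5 gives $z_j\to q$. Then $\mathcal Gw_j\to q$, and (3.1) gives $x_n\to q$. ∎

**Remark 4.1.** The exponent comes from two requirements in (3.8). The comparison with a true orbit runs for $t$ powers of $T$, each of order $N$, and needs $tN^{-p}$ to be small. At the longest time scale, it also needs the expansion $(tN)^{-p}$ of the whole orbit to be small compared with $t/N$. A choice of $t$ meets both requirements exactly when $p^2+2p>1$.

**Remark 4.2.** We do not decide the endpoint $p=\sqrt2-1$, and we do not treat steps other than $1/2$. The counterexample has an unbounded domain, so sharpness is not claimed for bounded $K$. Theorem 4.1 concerns the algorithm stated there, not the original scheme of Ezeora and Bazuaye.

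**Prototypes.** In Theorem 4.1 one may take $s=\mu_1$ and $r=\mu_2$. The constants $k_n=1+n^{-1/2}$ are admissible, although neither $\sum(k_n-1)$ nor $\sum(k_n-1)^2$ converges.
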